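\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\bY}{\bar{Y}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\pmax}{P_{\mathrm{max}}}
\newcommand{\pavg}{P_{\mathrm{avg}}}

\begin{document}

\title{How Many Receivers Can Share a Secure Identification Signal?
The Exact Trade-off for Poisson and Discrete Wiretap Channels}
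\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In event-triggered molecular communication, one signal is watched by many
receivers, each waiting for its own message. For the discrete-time Poisson
wiretap channel (DTPWC), secrecy is known to cost no identification rate as long
as the secrecy capacity is positive. We ask how many receivers can listen to
such a signal if, with high probability, none of them is to raise a false alarm.
We answer this for memoryless wiretap channels with nonnegative integer outputs
of uniformly bounded second moment, under peak and average power constraints.
This class contains the DTPWC, degraded or not, and every wiretap channel with
finite alphabets. For $R,E>0$, we prove that $\exp(e^{nR})$ messages can be
securely identified with $e^{nE}$ receivers, to first order in the exponents, if
and only if $(R,E)$ lies in the closure of the region
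\[
R+2E\le I(U;Y),\qquad E\le I(U;Y|T)-I(U;Z|T),\qquad T-U-X-(Y,Z).
\]
The same region is the exact trade-off between the secure identification rate
and the exponent of the error of the second kind. The known dichotomy is its
limit as $E\to0$. The converse rests on a decomposition theorem. Up to a small
relative entropy per symbol, every output distribution of the channel is a
mixture of distributions with descriptions of polynomial length, and the mixing
variable is almost determined by the channel input.
\end{abstract}

\section{Introduction}

In molecular communication (MC), a sender releases molecules and a receiver
counts those that arrive. The discrete-time Poisson channel is the standard
memoryless model of this process. Many MC tasks are triggered by events. A
nanomachine that carries a drug, for instance, only has to recognize the one
command that tells it to act. This is the identification (ID) problem of
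Ahlswede and Dueck \cite{AD}. With a randomized encoder, about $\exp(e^{nC})$
messages can be identified in $n$ channel uses, where $C$ is the Shannon
capacity.

Ahlswede and Zhang \cite{AZ} added an eavesdropper and found a dichotomy. The
secure ID capacity equals $C$ if the secrecy capacity $C_S$ is positive, and it
is zero otherwise. Similar dichotomies hold for compound \cite{BD}, Gaussian
\cite{LDB} and classical-quantum channels \cite{BDW}; see \cite{Survey} for a
recent survey. Labidi, Gholamian, Zhao, Deppe and Boche \cite{LGZDB} treated the
degraded discrete-time Poisson wiretap channel (DTPWC), with in-body
communication in mind.

The introduction of \cite{LGZDB} also considers several receivers that observe
one transmission, and suggests keeping their number linear in the blocklength to
control the error. This point matters for a swarm of nanomachines, where one
false alarm may release a drug in the wrong place. It raises the question
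studied here: \emph{at a given ID rate, how many receivers can listen to a
secure ID signal without any of them raising a false alarm?}

The dichotomy does not answer this question. The codes in \cite{AZ,LGZDB}
protect only a short colour, sent in about $\sqrt n$ channel uses, and their
false-alarm guarantee is subexponential. Without secrecy, Ahlswede and Dueck
\cite{AD} showed that a discrete memoryless channel supports rate $R$ with
false-alarm probability $e^{-nE}$ up to the line $R+2E=C$, when the error of the
first kind has some positive exponent. Other non-secret models with several
objects or receivers appear in \cite{Ahl08,YU}, and explicit secret ID codes are
constructed in \cite{Spandri}. We know of no earlier determination of the
trade-off between $R$ and $E$ under secrecy.

We determine this trade-off for all $R,E>0$ and all memoryless wiretap channels
with nonnegative integer outputs of uniformly bounded second moment
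(Theorem~\ref{thm:main}). A pair $(R,E)$ is achievable exactly when $(R+2E,E)$
satisfies the rate--equivocation inequalities of Csisz\'ar and K\"orner
\cite{CK}. So when $C_S>0$, exponentially many receivers can be served at every
rate below $C$. The value of $C_S$, which does not enter the secure ID capacity,
limits their exponent. For the degraded DTPWC, secrecy is free along the whole
line $R+2E=C$ if and only if the eavesdropper's mutual information under the
capacity-achieving input is at most $C/2$.

The difficult part is the converse for channels that are not degraded. The usual
tool for ID converses is channel resolvability \cite{HV}, which gives bounds in
terms of $I(X;Y)$. It cannot tell randomness that the receiver can use from
randomness that only serves to confuse the eavesdropper, and it is not tight for
our problem (Remark~\ref{rem:gap}). A gap of a similar kind appears in ID with
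effective secrecy, where the bounds of \cite{ESID} agree for more capable
channels but not in general. We extract the missing auxiliary variable from an
arbitrary ID code by a decomposition theorem (Theorem~\ref{thm:dec}).

The closest results to that theorem that we know are due to Austin
\cite{AustinWP,AustinDTC} and Eldan \cite{Eldan}. They decompose a measure on a
product space into concentrated measures or, under smallness assumptions, into
nearly product measures. We need components that can be \emph{counted}, for
arbitrary input distributions. Our proof borrows the pigeonholing of conditional
entropies from \cite{Montanari,RT,AustinDTC}, the transportation inequality from
\cite{Marton}, and the passage from noise stability to low-degree polynomials
from \cite{KOS}. The direct part combines the colouring method of \cite{ADf}
with the superposition code of \cite{CK}.

\textit{Outline:} Section~\ref{sec:model} gives the model and the results.
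Section~\ref{sec:tools} collects entropy estimates and relates the secrecy
criteria. Section~\ref{sec:dec} proves the decomposition theorem, and
Section~\ref{sec:main} proves the trade-off. Section~\ref{sec:concl} concludes.

\begin{table}[!t]
\caption{Summary of Notations}
\centering
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Description}\\ \hline
$X,Y,Z$ & Input of the sender, output of the receiver (Bob), output of the eavesdropper (Eve)\\
$W,V$ & Channels to Bob and to Eve\\
$QW^n$ & Output distribution of $W^n$ under the input distribution $Q$\\
$I(P,W)$ & Mutual information across $W$ under the input distribution $P$\\
$N,L$ & Numbers of messages and of receivers\\
$R,E$ & ID rate, and exponent of $L$ or of the false-alarm probability\\
$Y_S$ & The subvector $(Y_t)_{t\in S}$\\
$\TV,\ \dH$ & Total variation distance, and unnormalized Hamming distance\\
$h_{\mathrm b}$ & Binary entropy function\\
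$\log$ & Natural logarithm; information is measured in nats\\ \hline
\end{tabular}
\end{table}

\section{System Models and Main Results}\label{sec:model}

\subsection{The Channel}

The input alphabet is a Borel set $\cX\subset[0,\pmax]$ that contains $0$. The
memoryless channels $W$ and $V$ have outputs in $\Nz=\{0,1,2,\dots\}$. Every
transmitted sequence must satisfy
\begin{equation}\label{eq:power}
\frac1n\sum_{t=1}^n x_t\le\pavg ,
\end{equation}
where $\pavg>0$. Throughout the paper we assume that, for some $\mu<\infty$,
\begin{equation}\label{eq:moment}
\sum_y y^2\,W(y|x)\le\mu\quad\text{and}\quad\sum_z z^2\,V(z|x)\le\mu
\qquad\text{for all }x\in\cX .
\end{equation}

In the DTPWC, $\cX=[0,\pmax]$, and $W(\cdot|x)$ and $V(\cdot|x)$ are Poisson
distributions with means $\alpha_Bx+\lambda_B$ and $\alpha_Ex+\lambda_E$. The
gains $\alpha_B,\alpha_E$ are positive and the dark currents
$\lambda_B,\lambda_E$ are nonnegative. Condition \eqref{eq:moment} holds for
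this channel, and for Poisson channels averaged over an unknown i.i.d.\ state
from a finite set, as in \cite{LGZDB}. Every wiretap channel with finite
alphabets is also covered, by relabelling its symbols and taking $\pavg=\pmax$.

\subsection{Secure Identification with Many Receivers}

\begin{definition}
An $(n,N,\lambda_1,\lambda_2,\delta)$ secure randomized ID code is a family
$\{(Q_i,\cD_i)\}_{i=1}^N$, where $Q_i$ is a distribution on the sequences in
$\cX^n$ that satisfy \eqref{eq:power} and $\cD_i\subset\Nz^n$. With
$P_i=Q_iW^n$, we require for all $i\ne j$ that
\[
P_i(\cD_i)\ge1-\lambda_1,\qquad P_i(\cD_j)\le\lambda_2,\qquad
\TV(Q_iV^n,Q_jV^n)\le\delta .
\]
The code \emph{serves $L$ receivers with error $\lambda$} if
$\lambda_1\le\lambda$ and
\begin{equation}\label{eq:swarm}
P_i\Big(\bigcup_{j\in\mathcal J}\cD_j\Big)\le\lambda
\qquad\text{whenever } i\notin\mathcal J\text{ and }|\mathcal J|\le L .
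\end{equation}
\end{definition}

Here $\mathcal J$ is the set of messages for which the receivers are waiting.
The sender does not know it.

\begin{definition}
Let $R,E>0$, and consider sequences of codes with
$\liminf\frac1n\log\log N\ge R$. Let $M$ denote the message.
\begin{enumerate}
\item The pair $(R,E)$ is \emph{achievable} if some such sequence has
$\lambda_1\to0$, $\liminf\frac1n\log\frac1{\lambda_2}\ge E$, $\delta\to0$ and
$\max_{P_M}I(M;Z^n)\to0$.
\item The pair $(R,E)$ is \emph{weakly achievable} if some such sequence serves
$L$ receivers with error $\lambda\to0$, where $\liminf\frac1n\log L\ge E$, and
has $\frac1nI(M;Z^n)\to0$ for uniform $M$.
\end{enumerate}
\end{definition}

By the union bound, codes as in 1) serve $e^{nE-o(n)}$ receivers with vanishing
error. So achievable pairs are weakly achievable. We prove the direct part for
the first notion and the converse for the second.

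The results also apply when the receivers see conditionally independent outputs
given $X^n$. The union bound is unaffected. Conversely,
$1-\prod_j(1-p_j)\ge(1-e^{-1})\min\{1,\sum_jp_j\}$, so the probability of some
false alarm is at least $1-e^{-1}$ times the left side of \eqref{eq:swarm}.

\subsection{Main Results}

Call $(T,U,X)$ \emph{admissible} if $T$ and $U$ take finitely many values,
$T-U-X-(Y,Z)$ is a Markov chain, and $\Ex[X]\le\pavg$. Let $\cR$ be the closure
of the set of pairs $(R,E)\in\mathbb R^2$ that satisfy
\begin{align}
R+2E&\le I(U;Y),\label{eq:R1}\\
E&\le I(U;Y|T)-I(U;Z|T)\label{eq:R2}
\end{align}
for some admissible triple.

\begin{theorem}\label{thm:main}
Let $(W,V)$ satisfy \eqref{eq:moment} and let $R,E>0$. The following are
equivalent: $(R,E)$ is achievable; $(R,E)$ is weakly achievable; $(R,E)\in\cR$.
\end{theorem}

The supremum of the right side of \eqref{eq:R1} is the capacity $C$ of $W$. Let
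$C_S$ be the supremum of the right side of \eqref{eq:R2}. This is the usual
expression for the secrecy capacity under a cost constraint \cite{CK,SBGPS}. For
$0<R<C$, put $E^*(R)=\max\{E:(R,E)\in\cR\}$.

\begin{corollary}\label{cor:bounds}
Under \eqref{eq:moment}, for $0<R<C$,
\[
\frac{(C-R)\,C_S}{C+C_S}\ \le\ E^*(R)\ \le\ \min\Big\{\frac{C-R}{2},\,C_S\Big\}.
\]
\end{corollary}

\begin{proof}
The upper bound is immediate. For the lower bound, put $\beta=(C-R)/(C+C_S)$.
With probability $\beta$, use a triple that nearly attains $C_S$. Otherwise use
one with $T=U$ that nearly attains $C$. Record the choice in both $T$ and $U$.
In the limit, the right side of \eqref{eq:R2} is $\beta C_S$, and that of
\eqref{eq:R1} is at least $\beta C_S+(1-\beta)C=R+2\beta C_S$.
\end{proof}

Thus $E^*(R)>0$ if and only if $C_S>0$, in agreement with the dichotomy. The
secure ID capacity jumps at $C_S=0$, whereas $E^*(R)$ tends to zero in
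proportion to $C_S$.

\begin{corollary}\label{cor:poisson}
Consider the DTPWC with $\alpha_E\le\alpha_B$ and
$\lambda_E/\alpha_E\ge\lambda_B/\alpha_B$. For $0<R<C$,
\begin{equation}\label{eq:poisson}
E^*(R)=\max_P\ \min\Big\{\frac{I(P,W)-R}{2},\ I(P,W)-I(P,V)\Big\},
\end{equation}
where $P$ ranges over the distributions on $[0,\pmax]$ with mean at most
$\pavg$. Let $P^*$ be the capacity-achieving input of $W$. Then
$E^*(R)=(C-R)/2$ if and only if $R\ge2I(P^*,V)-C$. In particular, this holds for
all $R\in(0,C)$ if and only if $I(P^*,V)\le C/2$.
\end{corollary}

\begin{proof}
Eve's output can be simulated by thinning Bob's output and adding Poisson noise,
so the channel is degraded. The right side of \eqref{eq:R2} equals
\[
\big[I(X;Y)-I(X;Z)\big]-\big[I(T;Y)-I(T;Z)\big]-\big[I(X;Y|U)-I(X;Z|U)\big],
\]
and the last two brackets are nonnegative. Also $I(U;Y)\le I(X;Y)$. Both bounds
are approached by a constant $T$ and ever finer quantizations $U$ of $X$. The
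maximum in \eqref{eq:poisson} exists because the set of allowed $P$ is weakly
compact and both mutual informations are weakly continuous, by
Lemma~\ref{lem:ent}(a) below. The input $P^*$ is unique, since the optimal output
distribution is unique and a Poisson mixture determines its mixing distribution.
Hence \eqref{eq:poisson} equals $(C-R)/2$ exactly when $C-I(P^*,V)\ge(C-R)/2$.
\end{proof}

\begin{remark}\label{rem:gap}
In general, $I(U;Y)$ in \eqref{eq:R1} cannot be replaced by $I(X;Y)$. Let $W$ be
a binary symmetric channel with crossover probability $p\in(0,\frac12)$. Let $V$
be an erasure channel whose erasure probability lies strictly between $4p(1-p)$
and $h_{\mathrm b}(p)/\log2$. Then $V$ is more capable than $W$ but not less
noisy \cite{Nair}, so $C_S>0$. By symmetry, $C_S$ is attained with a uniform
$X$. The modified region would therefore contain points with $E>0$ on the line
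$R+2E=C$.

The region $\cR$ contains no such point. For finite alphabets the closure is
unnecessary, by the cardinality bounds of \cite{CK}. The equality $I(U;Y)=C$
forces $X$ to be a function of $U$. The right side of \eqref{eq:R2} is then
$I(X;Y|T)-I(X;Z|T)\le0$.
\end{remark}

The converse of Theorem~\ref{thm:main} uses the following result, which involves
neither codes nor an eavesdropper.

\begin{theorem}\label{thm:dec}
Let $W$ satisfy \eqref{eq:moment} and let $\varepsilon>0$. There is a constant
$d$ such that, for all large $n$, there is a set $\cM_n$ of at most $\exp(n^d)$
strictly positive distributions on $\Nz^n$ with the following property. For
every random input $X^n$ with output $Y^n$, there is an $\cM_n$-valued random
variable $\Theta$ such that $\Theta-Y^n-X^n$ is a Markov chain and
\begin{align}
I(\Theta;Y^n|X^n)&\le\varepsilon n,\label{eq:dec1}\\
\Ex\big[-\log\Theta(Y^n)\big]&\le H(Y^n|\Theta)+\varepsilon n.\label{eq:dec2}
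\end{align}
\end{theorem}

By \eqref{eq:dec2}, the law of $Y^n$ given $\Theta=\theta$ is on average close
to $\theta$ in relative entropy per symbol. The set $\cM_n$ does not depend on
the input distribution. The variable $\Theta$ is generated from the output, yet
by \eqref{eq:dec1} it carries almost no information about the channel noise. In
this sense it is common to the sender and the receiver.

\section{Entropy Estimates and Strong Secrecy}\label{sec:tools}

Let $\chi(p)$ be the entropy of the geometric distribution on $\Nz$ with mean
$p+\sqrt{\mu p}$. Then $\chi(p)=O(\sqrt p\log\frac1p)$ as $p\to0$. For a finite
alphabet $\cA$, put $\varphi(p)=h_{\mathrm b}(\min\{p,\frac12\})+p\log|\cA|$.
This function is continuous, concave and increasing, and $\varphi(0)=0$.

\begin{lemma}\label{lem:ent}
(a) If $A,A'$ take values in $\Nz$, $\Ex[A^2]\le\mu$ and $\Pr\{A\ne A'\}\le p$,
then $H(A|A')\le\chi(p)$.

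(b) Let $A,A'$ be random vectors in $\cA^J$ that agree outside a fixed set of at
most $k$ coordinates, with $\Ex\,\dH(A,A')\le kp$. Then
$H(A_S|A'_S)\le k\varphi(p)$ for every $S\subset J$.
\end{lemma}

\begin{proof}
(a) The variable $A$ is determined by $A'$ and $(A+1)\one\{A\ne A'\}$. The
latter has mean at most $p+\sqrt{\mu p}$ by the Cauchy--Schwarz inequality. The
geometric distribution maximizes entropy under a bound on the mean.

(b) Apply Fano's inequality to each coordinate and use the concavity of
$\varphi$.
\end{proof}

In the situation of (b), replacing $A_S$ by $A'_S$ changes its entropy, or its
mutual information with any third variable, by at most $k\varphi(p)$.

\begin{lemma}\label{lem:secrecy}
Every $(n,N,\lambda_1,\lambda_2,\delta)$ code satisfies
$\max_{P_M}I(M;Z^n)\le n\chi(\delta)$.
\end{lemma}

\begin{proof}
The law of $Z^n$ is a mixture of the $Q_jV^n$, so it is within distance $\delta$
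of each $Q_iV^n$. A maximal coupling and Lemma~\ref{lem:ent}(a), applied to each
coordinate, give $H(Z^n)-H(Z^n|M=i)\le n\chi(\delta)$.
\end{proof}

Hence $\delta\to0$ implies weak secrecy, and an exponentially small $\delta$
implies strong secrecy for every message distribution.

We also use Pinsker's inequality $\|P-P'\|_1^2\le2D(P\|P')$ and three published
results.

\begin{itemize}
\item \emph{Marton's inequality} \cite{Marton}. If $P'$ is a product
distribution on $\cA^k$, then any distribution $P$ on $\cA^k$ can be coupled to
$P'$ with expected Hamming distance at most $\sqrt{kD(P\|P')/2}$.

\item \emph{Soft covering} \cite{Hayashi,Cuff}. Let $(U,Z)$ have information
density $\imath(U;Z)$, and let $u_1,\dots,u_K$ be i.i.d.\ copies of $U$. For
every $\gamma>0$,
\begin{equation}\label{eq:soft}
\Ex\,\TV\Big(\frac1K\sum_{l=1}^KP_{Z|U=u_l},\,P_Z\Big)
\le\Pr\{\imath(U;Z)>\log\gamma\}+\frac12\sqrt{\gamma/K}.
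\end{equation}

\item \emph{Hermite expansion} \cite[Ch.~11]{OD}. Let $\omega,\omega'$ be
independent standard Gaussian vectors, and put
$\omega^s=e^{-s}\omega+\sqrt{1-e^{-2s}}\,\omega'$. If $f=\sum_jf_j$ is the
orthogonal expansion of $f\in L^2$ by Hermite degree, then
\begin{equation}\label{eq:hermite}
\Ex[f(\omega^s)|\omega]=\sum_je^{-js}f_j(\omega),\qquad
\Ex\big(f(\omega)-f(\omega^s)\big)^2=2\sum_j(1-e^{-js})\|f_j\|_2^2 .
\end{equation}
\end{itemize}

\section{Proof of Theorem \ref{thm:dec}}\label{sec:dec}

We begin with the trivial decomposition into point masses. We then repeatedly
resample a small block of coordinates given the others, so that the mixing
variable loses the information that the other coordinates cannot restore. After
a bounded number of rounds, little such information is left. The components
remain noise-stable images of a Gaussian vector, which lets us count them.

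\subsection{Stable Models}

Fix $\varepsilon\in(0,\frac12)$ and a finite alphabet $\cA$ with $|\cA|\ge2$.
Put
\begin{equation}\label{eq:const}
\ell=\log|\cA|,\qquad \Lambda_1=\frac{2\ell}{\varepsilon},\qquad
a=\frac{2(\Lambda_1+1)}{\varepsilon},\qquad b=\lfloor n/a\rfloor .
\end{equation}
Choose $\eta\in(0,\varepsilon]$ with $\varphi(\eta)\le\varepsilon/(2a)$, and put
$\Lambda_2=2\ell/\eta$. Then $b\le n/4$, and for large $n$,
\begin{equation}\label{eq:eta}
n\varphi(\eta)\le\varepsilon b .
\end{equation}

\begin{definition}
Let $J\subset\{1,\dots,n\}$ and let $\kappa$ be a positive integer. A
distribution on $\cA^J$ is \emph{$\kappa$-stable} if it is the law of
$F(\omega)$, where $\omega$ is standard Gaussian in $\mathbb R^{\kappa n}$ and
$F$ is a measurable map with
\[
\Ex\,\dH\big(F(\omega),F(\omega^s)\big)\le\kappa n\sqrt s\qquad\text{for all }s>0 .
\]
A \emph{$\kappa$-model} is a triple $(J,\Xi,\hY)$, where $J$ is a fixed set,
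$\Xi$ takes finitely many values, $\hY\in\cA^J$, and the law of $\hY$ given each
value of $\Xi$ is $\kappa$-stable. We write $\hY=F_\Xi(\omega)$ with $\omega$
independent of $\Xi$.
\end{definition}

Given a model, let $\pi=(t_1,\dots,t_{|J|})$ be a uniformly random ordering of
$J$, and let $S_j=J\setminus\{t_1,\dots,t_j\}$. Entropies are computed for fixed
$\pi$, and $\Ex_\pi$ denotes the average over $\pi$. Define
\[
h(j)=\Ex_\pi H(\hY_{t_j}|\hY_{S_j}),\qquad
h_\Xi(j)=\Ex_\pi H(\hY_{t_j}|\hY_{S_j},\Xi).
\]
Then $0\le h_\Xi\le h\le\ell$. Both functions are nondecreasing, as one sees by
exchanging $t_j$ and $t_{j+1}$. By the chain rule,
\begin{equation}\label{eq:chain}
\Psi:=\Ex_\pi H(\hY|\hY_{S_b})=\sum_{j\le b}h(j),\qquad
\Ex_\pi I(\Xi;\hY|\hY_{S_k})=\sum_{j\le k}\big(h(j)-h_\Xi(j)\big).
\end{equation}

\begin{lemma}\label{lem:model}
There is $\kappa=\kappa(\varepsilon,|\cA|)$ such that the following holds for
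all large $n$. For every random vector $\bY\in\cA^n$, there is a $\kappa$-model
$(J,\Xi,\hY)$ with $|J|\ge(1-\varepsilon)n$ and
\begin{equation}\label{eq:stop}
\Ex_\pi I(\Xi;\hY|\hY_{S_b})\le\varepsilon b ,
\end{equation}
and there is a coupling with $\Ex\,\dH(\hY,\bY_J)\le\eta n$.
\end{lemma}

\begin{proof}
For a model with $|J|\ge b$, let $\Delta$ be the least value of
$\Ex\,\dH(\hY,\bY_J)$ over all couplings. Define the potential
\[
\Phi=I(\Xi;\hY)-a\Psi+\Lambda_1(n-|J|)+\Lambda_2\Delta .
\]
Since $a\Psi\le ab\ell\le n\ell$, we always have $\Phi\ge-n\ell$. For the same
reason, $\Phi\le n\ell$ implies $n-|J|\le\varepsilon n$ and $\Delta\le\eta n$.
The choice $J=\{1,\dots,n\}$, $\Xi=\hY=\bY$ is a $1$-model with $\Phi\le n\ell$.

It therefore suffices to prove the following claim. \emph{If a $\kappa$-model
with $\Phi\le n\ell$ violates \eqref{eq:stop}, then some $\kappa^+$-model has
potential at most $\Phi-c_0n$. Here $c_0>0$ depends only on
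$(\varepsilon,|\cA|)$, and $\kappa^+$ depends only on
$(\kappa,\varepsilon,|\cA|)$.} Indeed, the claim can be applied at most
$2\ell/c_0$ times, and the last model has all the required properties.

\emph{Step 1: A scale on which $h$ is flat.} Fix an integer
$m\ge2\ell/\varepsilon$ so large that $\rho=4\sqrt{(\ell+1)/m}$ satisfies
\begin{equation}\label{eq:m}
\frac{\ell+\Lambda_1}{m}+(1+2a)\varphi(\rho)+\Lambda_2\rho\le\frac\varepsilon8 .
\end{equation}
This choice does not depend on $\kappa$. Let $r_0=\lfloor b/(3m)^{m+1}\rfloor$
and $r_j=(3m)^jr_0$ for $j\le m$. For large $n$ we have $r_0\ge c_1n$, where
$c_1>0$ depends only on $(\varepsilon,|\cA|)$. One of the $m$ increments
$h(r_{j+1})-h(r_j)$ is at most $\ell/m$. For such a $j$, put $r=r_j$ and $k=mr$.
Then
\begin{equation}\label{eq:flat}
h(3k)-h(r)\le\ell/m,\qquad k\ge c_1n,\qquad 3k\le b/(3m).
\end{equation}
Since \eqref{eq:stop} fails, \eqref{eq:chain} and monotonicity give
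$\varepsilon b<3k\ell+b\,(h(b)-h_\Xi(3k))$. As $3k\ell\le\varepsilon b/4$,
\begin{equation}\label{eq:gap}
h(b)-h_\Xi(3k)\ge3\varepsilon/4 .
\end{equation}
Note also that $|J|\ge n/2\ge2b$, so all indices used below are in range.

\emph{Step 2: Deletion.} Suppose that $h(b)-h(k)\ge\varepsilon/2$. Restrict the
model to $S_k$. It remains a $\kappa$-model, and neither $I(\Xi;\hY)$ nor
$\Delta$ increases. On average over $\pi$, the term $\Psi$ increases by
\[
\sum_{j=k+1}^{k+b}h(j)-\sum_{j=1}^bh(j)\ge k\big(h(b)-h(k)\big)\ge k\varepsilon/2 .
\]
So for some $\pi$ the potential decreases by at least
$ak\varepsilon/2-\Lambda_1k=k$, which proves the claim in this case.

From now on, assume that $h(b)-h(k)<\varepsilon/2$. By \eqref{eq:flat} and
\eqref{eq:gap},
\begin{equation}\label{eq:gain}
h(r)-h_\Xi(3k)\ge\varepsilon/4-\ell/m .
\end{equation}

\emph{Step 3: Resampling.} Delete $t_1,\dots,t_r$. Split the remaining set $S_r$
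into the block $B=\{t_{r+1},\dots,t_{r+k}\}$ and $S=S_{r+k}$. For $t\in B$, let
$p_t(y_S)$ be the law of $\hY_t$ given $\hY_S=y_S$. This law is not conditioned
on $\Xi$. Define $Y^*\in\cA^{S_r}$ by keeping $Y^*_S=\hY_S$ and drawing each
$Y^*_t$, $t\in B$, independently from $p_t(\hY_S)$.

Then $I(\Xi;Y^*)=I(\Xi;\hY_S)$. By \eqref{eq:chain} and \eqref{eq:gain},
\begin{equation}\label{eq:drop}
\Ex_\pi I(\Xi;Y^*)\le I(\Xi;\hY)-k\,(\varepsilon/4-\ell/m).
\end{equation}
The relative entropy of the law of $\hY_{S_r}$ with respect to that of $Y^*$ is
\[
D_\pi=\sum_{t\in B}H(\hY_t|\hY_S)-H(\hY_B|\hY_S).
\]
By \eqref{eq:flat},
\begin{equation}\label{eq:TC}
\Ex_\pi D_\pi=k\,h(r+k)-\sum_{j=r+1}^{r+k}h(j)\le k\ell/m .
\end{equation}

\emph{Step 4: Smoothing.} The law of $Y^*$ given $\Xi$ need not be stable, so we
smooth the predictors $p_t$. Choose $s>0$ so small that $\kappa\sqrt s$ and
$\varphi(\kappa\sqrt s)$ are both at most $c_1/m$. Put $\hY'=F_\Xi(\omega^s)$.
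The pair $(\hY,\hY')$ is exchangeable. Stability and Lemma~\ref{lem:ent}(b) give
\[
\Ex\,\dH(\hY,\hY')\le k/m,\qquad H(\hY'_S|\hY_S)\le k/m .
\]
By subadditivity of entropy,
\begin{align}
\sum_{t\in B}I(\hY_t;\hY'_S|\hY_S)
&\le\sum_{t\in B}H(\hY_t|\hY_S)-H(\hY_B|\hY_S,\hY'_S)\nonumber\\
&=D_\pi+I(\hY_B;\hY'_S|\hY_S)\ \le\ D_\pi+k/m .\label{eq:extra}
\end{align}
Let $q_t$ and $q'_t$ be the laws of $\hY_t$ and of $\hY'_t$ given
$(\hY_S,\hY'_S)$. Pinsker's and Jensen's inequalities turn \eqref{eq:extra} into
\[
\sum_{t\in B}\Ex\|p_t(\hY_S)-q_t\|_1\le\sqrt{2k(D_\pi+k/m)} .
\]
By exchangeability, the same bound holds for $p_t(\hY'_S)-q'_t$. Moreover,
$\Ex\|q_t-q'_t\|_1\le2\Pr\{\hY_t\ne\hY'_t\}$. Now define
\[
\tilde p_t(\Xi,\omega)=\Ex\big[p_t(\hY'_S)\,\big|\,\Xi,\omega\big].
\]
Convexity and the triangle inequality yield
\begin{equation}\label{eq:smooth}
\frac12\sum_{t\in B}\Ex\|p_t(\hY_S)-\tilde p_t\|_1\le\sqrt{2k(D_\pi+k/m)}+k/m .
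\end{equation}
The new model is $(S_r,\Xi,\hY^+)$. Here $\hY^+_S=\hY_S$, and given
$(\Xi,\omega)$ the coordinates $\hY^+_t$, $t\in B$, are drawn independently from
$\tilde p_t$.

\emph{Step 5: The new model is stable.} Fix the value of $\Xi$ and an order on
$\cA$. Generate $\hY_t^+$ from a fresh standard Gaussian variable $\xi_t$, by
comparing it with the $|\cA|-1$ thresholds that produce the distribution
$\tilde p_t(\omega)$. This uses at most $n$ new Gaussian coordinates.

Let $v>0$. Each entry of $\tilde p_t$ has the form
$\tilde f(\omega)=\Ex[f(\omega^s)|\omega]$ with $0\le f\le1$. By
\eqref{eq:hermite},
\[
\Ex\big(\tilde f(\omega)-\tilde f(\omega^v)\big)^2\le2v\max_j\,je^{-2js}\le v/s .
\]
So replacing $\omega$ by $\omega^v$ changes $\hY^+_t$ with probability at most
$|\cA|^2\sqrt{v/s}$. Next, a fixed threshold separates $\xi_t$ from $\xi_t^v$
with probability at most $\sqrt v$. Indeed, the derivative of this probability
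with respect to the correlation $x$ has modulus at most
$\frac12(1-x^2)^{-1/2}$, and $\arccos(e^{-v})\le\sqrt{2v}$. So replacing $\xi_t$
by $\xi_t^v$ changes $\hY^+_t$ with probability at most $|\cA|\sqrt v$. The new
model is therefore a $\kappa^+$-model with
$\kappa^+=\kappa+|\cA|+\lceil|\cA|^2/\sqrt s\,\rceil$.

\emph{Step 6: The potential decreases.} Marton's inequality, applied
conditionally on $\hY_S$, couples $\hY_{S_r}$ to $Y^*$ with expected distance at
most $\sqrt{kD_\pi/2}$. Coordinatewise maximal couplings given $(\Xi,\omega)$
couple $Y^*$ to $\hY^+$, with the same $\Xi$, and with expected distance at most
the right side of \eqref{eq:smooth}. In both couplings the vectors agree on $S$.
Let $k\rho_\pi$ be the sum of the two bounds. By \eqref{eq:TC} and concavity,
$\Ex_\pi\rho_\pi\le\rho$.

Lemma~\ref{lem:ent}(b), applied to the second coupling, gives
$I(\Xi;\hY^+)\le I(\Xi;Y^*)+k\varphi(\rho_\pi)$. The terms $\Psi$ and $\Delta$
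do not involve $\Xi$, so for them we may use the composition of the two
couplings. It gives $\Delta^+\le\Delta+k\rho_\pi$ and
\[
\Ex_\pi\Psi^+\ge\sum_{j=r+1}^{r+b}h(j)-2k\varphi(\rho)\ge\Psi-2k\varphi(\rho).
\]
Finally, $r=k/m$ coordinates were deleted. Together with \eqref{eq:drop} and
\eqref{eq:m}, these estimates give
\[
\Ex_\pi\Phi^+-\Phi\le-k\Big(\frac\varepsilon4-\frac\ell m\Big)
+(1+2a)k\varphi(\rho)+\frac{\Lambda_1k}{m}+\Lambda_2k\rho
\le-\frac{k\varepsilon}{8}.
\]
Some ordering $\pi$ does at least as well as the average. This proves the claim
with $c_0=c_1\varepsilon/8$.
\end{proof}

\subsection{Counting Stable Distributions}

\begin{lemma}\label{lem:net}
For fixed $\kappa$, $\eta$ and $\cA$, there is $d$ such that the following holds
for all large $n$. There is a family of at most $\exp(n^d)$ pairs
$(J,\tilde F)$, with $\tilde F:\mathbb R^{\kappa n}\to\cA^J$, such that every
map $F$ that defines a $\kappa$-stable distribution on $\cA^J$ satisfies
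$\Ex\,\dH(F(\omega),\tilde F(\omega))\le\eta n$ for some $(J,\tilde F)$ in the
family.
\end{lemma}

\begin{proof}
For $t\in J$ and $y\in\cA$, let $f^{t,y}=\one\{F_t=y\}$. Let $d_0$ be a positive
integer. Stability and \eqref{eq:hermite} with $s=1/d_0$ give
\[
\sum_{t,y}\sum_{j>d_0}\|f^{t,y}_j\|_2^2
\le\frac{\kappa n}{(1-e^{-1})\sqrt{d_0}}\le\frac{2\kappa n}{\sqrt{d_0}} .
\]
Each $f^{t,y}$ has at most $(\kappa n+1)^{d_0}$ coefficients of degree at most
$d_0$ in the orthonormal Hermite basis, all in $[-1,1]$. Round them to multiples
of $n^{-1}(\kappa n+1)^{-d_0}$, and discard all other coefficients. This gives
polynomials $\tilde f^{t,y}$ whose total squared $L^2$ error is at most
$2\kappa n/\sqrt{d_0}+|\cA|/n$.

Let $\tilde F_t(\omega)$ be the first $y$ that maximizes
$\tilde f^{t,y}(\omega)$. If $\tilde F_t(\omega)\ne F_t(\omega)$, then
$\sum_y(f^{t,y}(\omega)-\tilde f^{t,y}(\omega))^2\ge\frac12$. Hence
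$\Ex\,\dH(F,\tilde F)\le4\kappa n/\sqrt{d_0}+2|\cA|/n$. This is at most $\eta n$
if $d_0\ge(8\kappa/\eta)^2$ and $n$ is large. The number of possible pairs is
$2^n\exp(O(n^{d_0+1}\log n))$, so $d=d_0+2$ works.
\end{proof}

\subsection{Construction of $\Theta$}

It suffices to prove \eqref{eq:dec1} and \eqref{eq:dec2} for small
$\varepsilon$, with $\varepsilon$ on their right sides replaced by a function of
$(\varepsilon,\mu)$ that tends to zero with $\varepsilon$.

Put $y_0=\lceil\varepsilon^{-1/2}\rceil$, $\cA=\{0,\dots,y_0\}$ and
$\bY_t=\min\{Y_t,y_0\}$. Apply Lemma~\ref{lem:model} to $\bY$. Use its coupling
to form a Markov chain
\begin{equation}\label{eq:glue}
(\Xi,\omega)-\hY-\bY_J-(X^n,Y^n).
\end{equation}
For each value of $\Xi$, take the approximation $\tilde F_\Xi$ from
Lemma~\ref{lem:net}. Let $\tY$ be $\tilde F_\Xi(\omega)$, extended by zeros
outside $J$. Deletion, truncation and the two approximations together give
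\[
\Ex\,\dH(Y^n,\tY)\le(\varepsilon+\mu\varepsilon+2\eta)n\le pn,
\qquad p:=(3+\mu)\varepsilon .
\]
We may assume $p<1$. Define the channel
$\Gamma(y|\tilde y)=(1-p)\one\{y=\tilde y\}+p\,2^{-y-1}$ with outputs in $\Nz$.
Let $\Theta$ be the distribution obtained by passing the conditional law of
$\tY$ given $\Xi$ through $\Gamma^n$. It is determined by $(J,\tilde F_\Xi)$, so
it lies in a fixed set $\cM_n$ of at most $\exp(n^d)$ strictly positive
distributions. It is a function of $\Xi$, so $\Theta-Y^n-X^n$ is a Markov chain.

\emph{Proof of \eqref{eq:dec2}.} We have
$\Theta(Y^n)\ge P_{\tY|\Xi}(\tY|\Xi)\,\Gamma^n(Y^n|\tY)$. Moreover,
\[
-\log\Gamma(Y_t|\tY_t)\le\log\frac1{1-p}
+\one\{Y_t\ne\tY_t\}\Big(\log\frac1p+(Y_t+1)\log2\Big).
\]
By the Cauchy--Schwarz inequality, it follows that
\[
\Ex[-\log\Theta(Y^n)]\le H(\tY|\Xi)
+n\Big(\log\frac1{1-p}+p\log\frac1p+p+\sqrt{\mu p}\Big).
\]
The bracket tends to zero with $\varepsilon$. By Lemma~\ref{lem:ent}(b) and
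\eqref{eq:eta},
\[
H(\tY|\Xi)\le H(\bY_J|\Xi)+n\varphi(2\eta)\le H(Y^n|\Theta)+2\varepsilon n .
\]

\emph{Proof of \eqref{eq:dec1}.} Given $X^n$, the coordinates of $\bY$ are
independent. Therefore
\[
\Ex_\pi I(\Xi;\bY_{t_j}|\bY_{S_j},X^n)
=\Ex_\pi H(\bY_{t_j}|X^n)-\Ex_\pi H(\bY_{t_j}|\bY_{S_j},X^n,\Xi)
\]
is nonincreasing in $j$. By \eqref{eq:glue}, these $|J|$ terms sum to
$I(\Xi;\bY_J|X^n)=I(\Xi;Y^n|X^n)$. Hence
\begin{align*}
\frac bn\,I(\Xi;Y^n|X^n)
&\le\Ex_\pi I(\Xi;\bY_J|\bY_{S_b},X^n)\\
&\overset{(a)}{\le}\Ex_\pi\big[I(\Xi;\bY_J)-I(\Xi;\bY_{S_b})\big]\\
&\overset{(b)}{\le}\Ex_\pi I(\Xi;\hY|\hY_{S_b})+2n\varphi(\eta)
\ \overset{(c)}{\le}\ 3\varepsilon b .
\end{align*}
Here $(a)$ holds because
$I(\Xi;\bY_J,X^n|\bY_{S_b})=I(\Xi;\bY_J|\bY_{S_b})$ by \eqref{eq:glue}, $(b)$
uses Lemma~\ref{lem:ent}(b) twice, and $(c)$ uses \eqref{eq:stop} and
\eqref{eq:eta}. So $I(\Theta;Y^n|X^n)\le3\varepsilon n$. This completes the
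proof of Theorem~\ref{thm:dec}.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Direct Part}

Let $(R,E)\in\cR$ with $R,E>0$. By a diagonal argument, it suffices to achieve
every pair with slightly smaller coordinates. So we may assume that
\eqref{eq:R1} and \eqref{eq:R2} hold strictly for some admissible triple. We may
also assume that $\Ex[X]<\pavg$: with a small probability, send $X=0$ and give
$T$ and $U$ a new value.

Choose $R_1>0$ and then $R_0\ge0$ such that
\begin{equation}\label{eq:rates}
I(U;Z|T)<R_1<I(U;Y|T)-E,\qquad R+2E<R_0+R_1+E<I(U;Y).
\end{equation}
This is possible because $I(U;Y|T)\le I(U;Y)$. Put $K_0=\lceil e^{nR_0}\rceil$,
$K_1=\lceil e^{nR_1}\rceil$, $K=K_0K_1$ and $q=\lceil e^{nE}\rceil$. A
\emph{seed} is a pair $k=(k_0,k_1)$ with $1\le k_0\le K_0$ and
$1\le k_1\le K_1$. A \emph{colour} is an element $c\in\{1,\dots,q\}$, and a
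\emph{colouring} $f$ assigns a colour to each seed.

\emph{Codebook.} Draw $t^n(k_0)$ independently from $P_T^n$. Given these, draw
$u^n(k,c)$ independently from $P^n_{U|T}(\cdot|t^n(k_0))$. To send $(k,c)$, draw
$x^n$ from $P^n_{X|U}(\cdot|u^n(k,c))$, and replace it by the zero sequence if
it violates \eqref{eq:power}. Call the resulting input distribution $Q_{k,c}$.
By Hoeffding's inequality, the replacement has exponentially small probability
on average over the codebook. For a colouring $f$, put
$Q_f=\frac1K\sum_kQ_{k,f(k)}$.

Fix a small $\tau>0$. The decoder $\psi$ outputs the unique pair $(k,c)$ whose
codewords satisfy
\[
\imath(u^n;y^n|t^n)>\log(K_1q)+n\tau\quad\text{and}\quad
\imath(u^n;y^n)>\log(Kq)+n\tau ,
\]
and it fails if there is no unique such pair. Apart from the replacement event,
some wrong pair with the correct $k_0$ passes the first test with probability at
most $e^{-n\tau}$. Likewise, some pair with a wrong $k_0$ passes the second test
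with probability at most $e^{-n\tau}$.

Since $U$ takes finitely many values, each single-letter information density
$\imath$ in use is bounded above and satisfies $\Ex[e^{-\imath}]\le1$. Chernoff
bounds therefore apply to both tails. By \eqref{eq:rates}, the correct pair
fails a test with exponentially small probability.

For a fixed colouring $f$, apply \eqref{eq:soft} conditionally on each
$t^n(k_0)$ to the $K_1$ words $u^n(k,f(k))$, with $\gamma=e^{n(R_1-\tau)}$. By
\eqref{eq:rates}, the expected distance between $Q_fV^n$ and
\[
P^0=\frac1{K_0}\sum_{k_0}P^n_{Z|T}\big(\cdot\,|\,t^n(k_0)\big)
\]
is exponentially small. Hence there are a codebook and an exponentially small
$\zeta$ with two properties. The error probability of $\psi$, averaged over
$(k,c)$, is at most $\zeta$. And $\TV(Q_fV^n,P^0)$, averaged over a uniform
colouring $f$, is at most $\zeta$.

\emph{Identification code.} The error $\zeta$ may be much larger than $1/q$, so
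false alarms caused by wrong decoding must be controlled separately. Call
$(k,c)$ \emph{heavy} if
\[
\sum_{k',c'}Q_{k',c'}W^n\{\psi=(k,c)\}>2 .
\]
The terms with $(k',c')\ne(k,c)$ then sum to more than $1$, so at most
$\zeta Kq$ pairs are heavy. Let $\psi$ fail instead of returning a heavy pair.
Its average error is now at most $2\zeta$.

The messages will be colourings. The message $f$ uses the input distribution
$Q_f$ and the set
\[
\cD_f=\{y^n:\psi(y^n)=(k,f(k))\text{ for some }k\}.
\]
Call $f$ \emph{good} if $Q_fW^n(\cD_f)\ge1-8\zeta$ and
$\TV(Q_fV^n,P^0)\le4\zeta$. By Markov's inequality, at least half of all
colourings are good.

Fix $f$ and let $f'$ be a uniform colouring. Then
\[
Q_fW^n(\cD_{f'})=\sum_kQ_fW^n\{\psi=(k,f'(k))\}
\]
is a sum of independent variables in $[0,2/K]$, and its mean is at most $1/q$.
By the Chernoff bound, it exceeds $2/q$ with probability at most $e^{-K/(6q)}$.
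Conditioning on $f'$ being good at most doubles this probability.

Draw $N=\lfloor e^{K/(13q)}\rfloor$ good colourings independently. For large $n$
we have $2N^2e^{-K/(6q)}<1$, so some outcome is an $(n,N,8\zeta,2/q,8\zeta)$
code. Its rate tends to $R_0+R_1-E>R$. Lemma~\ref{lem:secrecy} gives
$\max_{P_M}I(M;Z^n)\to0$. Thus $(R,E)$ is achievable.

\subsection{Converse Part}

Let a sequence of codes weakly achieve $(R,E)$, where $R,E>0$. By decreasing $L$
if necessary, assume that $L=e^{nE+o(n)}<N$. Let $M$ be uniform. Fix
\[
0<\tau<\tfrac14\min\{R,E\},\qquad g=R+E-4\tau,\qquad
\alpha=\frac{\tau}{4(R+E)},\qquad 0<\varepsilon\le\frac{\alpha\tau}2 .
\]
All statements below are for large $n$.

\emph{Step 1: Sets with small pairwise overlap.} For each $i$, choose $L$ other
messages greedily, each time adding the set $\cD_j$ that covers the most new
$P_i$-mass. Let $\cG_i$ be $\cD_i$ with these $L$ sets removed. The greedy
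increments are nonincreasing, and by \eqref{eq:swarm} they sum to at most
$\lambda\le1$. So no further set could add more than $1/L$. Hence
\begin{equation}\label{eq:G}
P_i(\cG_i)\ge1-2\lambda,\qquad P_i(\cG_i\cap\cG_j)\le1/L\quad(j\ne i).
\end{equation}

\emph{Step 2: Information about the message.} Let $\mathcal E$ be the event
$\{Y^n\in\cG_M\}$, whose probability is at least $1-2\lambda\ge\frac12$. Under
the joint law of $(M,Y^n)$ given $\mathcal E$, the set $\{(j,y):y\in\cG_j\}$ has
probability one. Under the product of the two marginals of this law, it has
probability at most
\[
\frac4{N^2}\sum_{i,j}P_i(\cG_i\cap\cG_j)\le4\Big(\frac1L+\frac1N\Big)\le\frac8L .
\]
By data processing, $I(M;Y^n|\mathcal E)\ge\log(L/8)$. Therefore
\begin{equation}\label{eq:IM}
I(M;Y^n)\ge(1-2\lambda)\log(L/8)-\log2=nE-o(n).
\end{equation}

\emph{Step 3: Information in the mixing variable.} Apply Theorem~\ref{thm:dec}
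to each $Q_i$. This defines a variable $\Theta$, generated from $(M,Y^n)$. Call
the message $i$ \emph{poor} if $I(\Theta;Y^n|M=i)\le ng$. We show that only
$o(N)$ messages are poor.

Fix a poor $i$, and let $p(y|\theta)$ be the law of $Y^n$ given $M=i$ and
$\Theta=\theta$. Given $M=i$, the log-likelihood ratios
\[
\log\frac{p(Y^n|\Theta)}{P_i(Y^n)}\qquad\text{and}\qquad
\log\frac{p(Y^n|\Theta)}{\Theta(Y^n)}
\]
have means at most $ng$ and $\varepsilon n$, the latter by \eqref{eq:dec2}. Each
is below $-x$ with probability at most $e^{-x}$, so its negative part has mean
at most $1$. By Markov's inequality, the first exceeds $n(g+\tau)$ with
probability at most $1-3\alpha$, and the second exceeds $n\tau$ with probability
at most $\alpha$. Also $2\lambda\le\alpha$. So with probability at least
$\alpha$, the pair $(\theta,y)=(\Theta,Y^n)$ satisfies
\begin{equation}\label{eq:typ}
y\in\cG_i,\qquad p(y|\theta)\le e^{n(g+\tau)}P_i(y),\qquad
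p(y|\theta)\le e^{n\tau}\theta(y).
\end{equation}
Put $\nu_\theta(y)=p(y|\theta)$ if \eqref{eq:typ} holds, and $\nu_\theta(y)=0$
otherwise.

Draw $s=\lceil e^{n(R-\tau)}\rceil$ independent samples
$\theta_1,\dots,\theta_s$ of $\Theta$ given $M=i$. Put
$\nu=\frac1s\sum_l\nu_{\theta_l}$ and $\bar\theta=\frac1s\sum_l\theta_l$. The
expected total mass of $\nu$ is at least $\alpha$. Since
$\Ex[\nu_{\theta_l}(y)]\le P_i(y)$, independence and \eqref{eq:typ} give
\[
\Ex\sum_{y:P_i(y)>0}\frac{\nu(y)^2}{P_i(y)}\le1+\frac{e^{n(g+\tau)}}s
\le\beta:=2e^{n(E-2\tau)} .
\]
Let $\nu^{(i)}=\min\{\nu,\,2\beta P_i/\alpha\}$. Then
$\nu-\nu^{(i)}\le\alpha\nu^2/(2\beta P_i)$, so the expected mass of $\nu^{(i)}$
is at least $\alpha/2$. Assign to $i$ one list $(\theta_1,\dots,\theta_s)$ for
which the mass is at least $\alpha/2$. The measure $\nu^{(i)}$ is supported on
$\cG_i$ and satisfies
\begin{equation}\label{eq:piece}
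\frac\alpha2\le\sum_y\nu^{(i)}(y)\le1,\qquad
\nu^{(i)}\le\frac{2\beta}{\alpha}P_i,\qquad
\nu^{(i)}\le e^{n\tau}\bar\theta .
\end{equation}

Suppose that $N'$ poor messages are assigned the same list, and let $i,j$ range
over them. The Cauchy--Schwarz inequality, \eqref{eq:piece} and \eqref{eq:G}
give
\[
\Big(\frac{N'\alpha}2\Big)^2
\le\sum_y\frac{\big(\sum_i\nu^{(i)}(y)\big)^2}{\bar\theta(y)}
\le e^{n\tau}\sum_{i,j}\nu^{(i)}(\cG_j)
\le e^{n\tau}N'+N'^2\,\frac{2\beta e^{n\tau}}{\alpha L}.
\]
Since $\beta e^{n\tau}/L\to0$, this forces $N'\le8\alpha^{-2}e^{n\tau}$. There
are at most $\exp(n^ds)$ lists. So at most $8\alpha^{-2}e^{n\tau}\exp(n^ds)$
messages are poor. This is $o(N)$, because $\log N\ge e^{nR-o(n)}$.
Consequently,
\begin{equation}\label{eq:ITheta}
I(\Theta;Y^n|M)\ge n(R+E-4\tau)-o(n).
\end{equation}

\emph{Step 4: Single-letter form.} Only the marginal channels $W$ and $V$ enter
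the definitions. So we may take $Z^n$ to be independent of $(M,\Theta,Y^n)$
given $X^n$. Then $\Theta-(M,Y^n)-Z^n$ is a Markov chain, and
$I(\Theta;Z^n|M)\le I(\Theta;Y^n|M)$. Put $A=(M,\Theta)$. From \eqref{eq:IM},
\eqref{eq:ITheta}, weak secrecy and \eqref{eq:dec1}, we obtain
\begin{align}
I(A;Y^n)&\ge n(R+2E-4\tau)-o(n),\label{eq:A1}\\
I(A;Y^n)-I(A;Z^n)&\ge nE-o(n),\label{eq:A2}\\
I(A;Y^n|X^n)&\le\varepsilon n.\label{eq:A3}
\end{align}

We use the auxiliary variables of \cite{CK}. Let $T_t=(Y^{t-1},Z_{t+1}^n)$, and
let $\sigma$ be an independent uniform index in $\{1,\dots,n\}$. Put
$T=(\sigma,T_\sigma)$, $U=(A,T)$ and $(X,Y,Z)=(X_\sigma,Y_\sigma,Z_\sigma)$.
Then $\Ex[X]\le\pavg$. The chain rule, and telescoping of $I(A;Y^t,Z_{t+1}^n)$
over $t$, give
\begin{equation}\label{eq:single}
I(U;Y)\ge\frac1nI(A;Y^n),\qquad
I(U;Y|T)-I(U;Z|T)=\frac1n\big[I(A;Y^n)-I(A;Z^n)\big].
\end{equation}

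The chain $U-X-(Y,Z)$ holds only approximately. The channel is memoryless, and
$Z^n$ is independent of $(A,Y^n)$ given $X^n$. Hence, by \eqref{eq:A3},
\[
I(U;Y,Z|X)\le\frac1n\sum_tI(A,T_t,X^n;Y_t,Z_t|X_t)
=\frac1n\sum_tI(A;Y_t|X^n,Y^{t-1})\le\varepsilon .
\]
Let $(Y',Z')$ be outputs of $W$ and $V$ for the input $X$, such that
$U-X-(Y',Z')$ is an exact Markov chain. By Pinsker's inequality, they can be
coupled to $(Y,Z)$, with $(U,X)$ unchanged, so that the two pairs differ with
probability at most $\sqrt\varepsilon$. By Lemma~\ref{lem:ent}(a), this
replacement changes each entropy of $Y$ or $Z$, unconditional or given $T$ or
$U$, by at most $\chi(\sqrt\varepsilon)$. With
\eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:single}, we get
\begin{align*}
R+2E&\le I(U;Y')+4\tau+2\chi(\sqrt\varepsilon)+o(1),\\
E&\le I(U;Y'|T)-I(U;Z'|T)+4\chi(\sqrt\varepsilon)+o(1).
\end{align*}

The variable $A$ takes finitely many values and $T$ countably many. Replace $T$
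by a finite quantization $T'$, and $U$ by $(A,T')$. The resulting triple is
admissible. Since $H(Y')$ and $H(Z')$ are finite, the information terms above
converge as the quantization is refined. Now let $n\to\infty$, then
$\varepsilon\to0$, and then $\tau\to0$. As $\cR$ is closed, $(R,E)\in\cR$. This
completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusions}\label{sec:concl}

For memoryless wiretap channels that satisfy \eqref{eq:moment}, and for positive
rates and exponents, we determined how the secure ID rate trades off against the
number of receivers and against the false-alarm exponent. Both trade-offs are
given by the Csisz\'ar--K\"orner inequalities, with total rate $R+2E$ and secret
rate $E$. Any positive secrecy capacity allows exponentially many receivers at
every ID rate below $C$, but their exponent never exceeds $C_S$. For the
degraded Poisson channel, the answer is the single optimization
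\eqref{eq:poisson} over the input distribution.

Several questions remain. Our converse assumes vanishing errors, and we have not
proved a strong converse. We have not optimized the exponents of the error of
the first kind or of the leakage. The constant $d$ in Theorem~\ref{thm:dec} is
very large, so the converse gives no useful bound at short blocklengths.
Finally, the proof of \eqref{eq:dec1} and the single-letter step use the absence
of memory, and Poisson channels with intersymbol interference are not covered.

\begin{thebibliography}{99}

\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{AZ} R.~Ahlswede and Z.~Zhang, ``New directions in the theory of
identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~4,
pp.~1040--1050, 1995.

\bibitem{BD} H.~Boche and C.~Deppe, ``Secure identification for wiretap
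channels; robustness, super-additivity and continuity,'' \emph{IEEE Trans. Inf.
Forensics Security}, vol.~13, no.~7, 2018.

\bibitem{LDB} W.~Labidi, C.~Deppe, and H.~Boche, ``Secure identification for
Gaussian channels and identification for multi-antenna Gaussian channels,''
arXiv:2011.06443, 2020.

\bibitem{BDW} H.~Boche, C.~Deppe, and A.~Winter, ``Secure and robust
identification via classical-quantum channels,'' arXiv:1801.09967, 2018.

\bibitem{Survey} W.~Labidi \emph{et al.}, ``Identification codes and
post-Shannon communication: Theory, architectures, and emerging applications,''
arXiv:2607.14666, 2026.

\bibitem{LGZDB} W.~Labidi, V.~Gholamian, Y.~Zhao, C.~Deppe, and H.~Boche,
``Secure event-triggered molecular communication---Information theoretic
perspective and optimal performance,'' arXiv:2512.16761, 2025.

\bibitem{Ahl08} R.~Ahlswede, ``General theory of information transfer:
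Updated,'' \emph{Discrete Appl. Math.}, vol.~156, pp.~1348--1388, 2008.

\bibitem{YU} H.~Yamamoto and M.~Ueda, ``Multiple object identification coding,''
arXiv:1410.4612, 2014.

\bibitem{Spandri} M.~Spandri, R.~Ferrara, C.~Deppe, M.~Wiese, and H.~Boche,
``Information-theoretically secret Reed-Muller identification with affine
designs,'' arXiv:2310.16217, 2023.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with
confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3,
pp.~339--348, 1978.

\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output
statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772,
1993.

\bibitem{ESID} A.~Ibrahim, J.~Rosenberger, B.~A. Bash, C.~Deppe, R.~Ferrara, and
U.~Pereg, ``Identification under the semantic effective secrecy constraint,''
arXiv:2502.19142, 2025.

\bibitem{AustinWP} T.~Austin, ``Measure concentration and the weak Pinsker
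property,'' \emph{Publ. Math. IH\'ES}, vol.~128, 2018; arXiv:1705.00302.

\bibitem{AustinDTC} T.~Austin, ``Multi-variate correlation and mixtures of
product measures,'' arXiv:1809.10272, 2018.

\bibitem{Eldan} R.~Eldan, ``Gaussian-width gradient complexity, reverse
log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct.
Anal.}, vol.~28, 2018.

\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random
sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.

\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global
cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA},
2012.

\bibitem{Marton} K.~Marton, ``Bounding $\bar d$-distance by informational
divergence: A method to prove measure concentration,'' \emph{Ann. Probab.},
vol.~24, no.~2, pp.~857--866, 1996.

\bibitem{KOS} A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio, ``Learning
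geometric concepts via Gaussian surface area,'' in \emph{Proc. IEEE FOCS}, 2008.

\bibitem{ADf} R.~Ahlswede and G.~Dueck, ``Identification in the presence of
feedback---A discovery of new capacity formulas,'' \emph{IEEE Trans. Inf.
Theory}, vol.~35, no.~1, pp.~30--36, 1989.

\bibitem{SBGPS} S.~Sreekumar, A.~Bunin, Z.~Goldfeld, H.~H. Permuter, and
S.~Shamai, ``The secrecy capacity of cost-constrained wiretap channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~67, no.~3, 2021.

\bibitem{Nair} C.~Nair, ``Capacity regions of two new classes of two-receiver
broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{Hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in
channel resolvability and identification capacity and their application to the
wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans.
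Inf. Theory}, vol.~59, no.~11, 2013.

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\end{thebibliography}

\end{document}
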